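# Computational Limits of Complexity Metrics for Nonconvex Rank-one Generalized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yalcin, Lavaei and Sojoudi introduced a complexity metric for rank-one generalized matrix completion, in order to predict spurious local minima and the success of local search. We prove that both prediction problems are computationally hard for the symmetric, unregularized problem, even when the data are noiseless and the ground truth is the all-ones matrix. First, it is NP-hard to distinguish instances with no spurious second-order critical point from instances with $2^{n^{\Omega(1)}}$ spurious local minima. This holds for ordinary matrix completion, with $0/1$ weights. It also holds for weighted instances whose metric, at either recommended value of its parameter, is within a factor $1+n^{-\gamma}$ of the minimum, for any fixed $\gamma<1$. Second, if the weights may differ by exponential factors, it is PSPACE-hard to decide whether gradient descent from a Gaussian initial point of fixed variance converges to the ground truth with probability close to one or close to zero.

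## 1 Introduction

Low-rank recovery problems are often solved by writing the unknown matrix in factored form and running local search on the factor. The restricted isometry property (RIP) and incoherence give sufficient conditions for this approach to work. Zhang, Yalcin, Lavaei and Sojoudi [14] asked for a single *complexity metric* that agrees with these conditions and, where they fail, still orders instances by the success of randomly initialized local search. They studied the rank-one generalized matrix completion problem

$$\min_{x\in\mathbb R^n}\ \sum_{i,j\in[n]}C_{ij}(x_ix_j-u_i^*u_j^*)^2, \tag{1.1}$$

where $C$ is symmetric and nonnegative.

Their metric $\mathbb D_\alpha$ is the reciprocal of the distance to the instances whose solution is not unique. For two choices of $\alpha$, they proved that spurious solutions are absent when $\mathbb D_\alpha$ is close enough to its minimum [14, Theorems 4.1 and 4.2]. They also proved that spurious solutions exist when a variant of $\mathbb D_\alpha$ is large enough [14, Theorem 4.4]. Neither result applies between these extremes, which leads to the following question.

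> *Can a better analysis, or a better metric, close the gap between the two conditions and predict when local search succeeds?*

We show that no efficiently computable metric can do so, under standard complexity assumptions. All our instances have $u^*=\mathbf 1$, which has the best possible incoherence.

1. Deciding whether (1.1) has a spurious local minimum is NP-hard. The hardness begins almost at the minimum of the metric. For fixed $0<\gamma_1<\gamma_2\le1$, it holds when the weights differ by a factor of at most $n^{\gamma_2}$ and $\mathbb D_\alpha$ is within a factor $1+n^{-\gamma_1}$ of its minimum for all $0<\alpha\le n/(n+2)$.
2. The same question is NP-hard for ordinary matrix completion, where $C$ is a $0/1$ matrix, even when a $1-o(1)$ fraction of the entries is observed.
3. For weights written in binary, it is PSPACE-hard to distinguish success probability near one from success probability near zero, for gradient flow or gradient descent from a Gaussian point of fixed variance. These instances have exponentially spread weights, and the number of iterations is not limited.

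All three results come from one construction. One coordinate $x_q$ rests at a degenerate critical point, $x_q=-1/2$. While it stays there, the other coordinates carry out a computation. The output then either holds $x_q$ in place or releases it, and release leads to the ground truth.

### 1.1 Related works

Sufficient conditions for a benign landscape include random sampling with a regularizer [7], the sharp rank-one RIP bound $1/2$ [15], and recent conditions beyond RIP [9]. Cheng and Ge [4] gave a weighted instance with all-ones ground truth and a spurious local minimum. Yalcin et al. [13] gave instances with exponentially many. These examples do not address the cost of recognizing bad instances.

Weighted rank-one approximation is NP-hard when no exact fit exists [8], and it is NP-hard to decide whether a general quartic has a local minimizer [1]. In our setting the fit is exact and the global minimizers are known.

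The closest result to our first two is due to Taylor [12], who proved that detecting nontrivial stable equilibria of the weighted Kuramoto model is NP-hard. That reduction starts from Partition and needs large weights. Hardness of the unweighted case was left conditional on a conjecture.

Polynomial-space computation has been embedded in continuous-time Hopfield networks [10], online gradient descent [3] and a fixed polynomial vector field [2]. In (1.1) we may choose only nonnegative weights, and the initial point is random.

We borrow several ideas. Making symmetric couplings act in one direction by separating scales is familiar from Hopfield networks [10]. The use of approximate trajectories to produce a trapping set comes from Conley's theory [5]. Identity (2.3) is a squared-loss counterpart of the benign behavior on the positive orthant found in [6]. Averaging, equitable partitions and character sums are used in their standard forms.

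### 1.2 Notation

We write $g_C(x)=\sum_{i,j}C_{ij}(x_ix_j-1)^2$ and $\|C\|_1=\sum_{i,j}|C_{ij}|$. The entrywise square of $x$ is $x^2$. A second-order critical point (SOCP) has zero gradient and positive semidefinite Hessian. A SOCP or local minimum other than $\pm\mathbf 1$ is *spurious*, and SSCP means spurious SOCP.

A *$\zeta$-trajectory* of a vector field $G$ is a locally Lipschitz curve with $\|\dot y-G(y)\|_\infty\le\zeta$ almost everywhere. Its time interval may be finite, in which case all assertions concern times in that interval. We often use the fact that a coordinate cannot cross a level at which its velocity points strictly the other way.

### 1.3 Organization

Section 2 recalls the metric and gives basic properties of the objective. Section 3 describes the construction, Section 4 proves the hardness results, and Section 5 concludes. The technical lemmas are proved in the appendices.

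## 2 Complexity metric and basic properties

Normalize instances by $\|C\|_1=\|u^*\|_1=1$. Let $\mathcal D$ be the set of normalized instances having a global solution $x$ with $xx^T\ne u^*(u^*)^T$. The metric of [14] is

$$\mathbb D_\alpha(C,u^*)=\Big[\inf_{(\tilde C,\tilde u)\in\mathcal D}\ \alpha\|C-\tilde C\|_1+(1-\alpha)\|u^*-\tilde u\|_1\Big]^{-1}.$$

Let $\mathbb D^{\min}_\alpha$ be its minimum in dimension $n$, and abbreviate $\mathbb D_\alpha(C)=\mathbb D_\alpha(C/\|C\|_1,\mathbf 1/n)$. For $n\ge5$, both values of $\alpha$ recommended in [14] lie in $(0,n/(n+2)]$.

**Lemma 2.1.** *If $n\ge5$, $0<\alpha\le n/(n+2)$ and $C$ has positive entries, then*

$$\frac n{4\alpha}\le\mathbb D^{\min}_\alpha\le\mathbb D_\alpha(C)\le\frac{\|C\|_1}{4\alpha(n-1)\min_{i,j}C_{ij}}.$$

Put $F=-\frac14\nabla g_C$ and $f(a,b)=b(1-ab)$. Then

$$F_i(x)=\sum_jC_{ij}f(x_i,x_j),\qquad \tfrac14\nabla^2g_C(x)=\operatorname{diag}(Cx^2)+\big(C_{ij}(2x_ix_j-1)\big)_{i,j}. \tag{2.1}$$

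Since $af(a,b)\le1/4$, every critical point satisfies

$$C_{ii}x_i^2(x_i^2-1)\le\tfrac14\sum_{j\ne i}C_{ij}. \tag{2.2}$$

If all $C_{ii}$ are positive, then $\mathbf 1$ is the only critical point with positive entries. Indeed, every term on the right of

$$-2\sum_iF_i(x)\,x_i\log x_i=\sum_{i,j}C_{ij}\,x_ix_j(x_ix_j-1)\log(x_ix_j) \tag{2.3}$$

is nonnegative, and the diagonal terms vanish only at $\mathbf 1$.

We will transfer landscapes to larger instances. A partition $V_1,V_2,\dots$ of the indices of a weight matrix $A$ is *equitable* if $\sum_{b\in V_j}A_{ab}$ depends only on $j$ and the block of $a$. The block-averaging projection $\Pi$ then commutes with $A$. On block-constant vectors, $g_A$ equals $g_{\bar A}$, where the *quotient* is $\bar A_{ij}=\sum_{a\in V_i,b\in V_j}A_{ab}$. Let $\lambda=\|A(I-\Pi)\|_{\rm op}$, and call $x$ *rigid* if

$$\min_a(Ax^2)_a>\lambda(1+2\|x\|_\infty^2).$$

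**Lemma 2.2.** *A rigid SOCP of $g_A$ is block-constant and gives a SOCP of $g_{\bar A}$. If the block-constant lift of a local minimum of $g_{\bar A}$ is rigid, it is a local minimum of $g_A$.*

Both lemmas are proved in Appendix A.

## 3 Embedding computations into instances

We first define a class of feed-forward differential equations and compute with them. We then realize these equations inside (1.1). The proofs are in Appendix B.

### 3.1 Cascades

**Definition 3.1.** A *cascade* of depth $D\ge1$ and speed $\Lambda\ge1$ consists of finitely many nodes $k$, with layers $d(k)\in\{0,\dots,D\}$, and a vector field

$$G_k(y)=-c_ky_k^3+\ell_ky_k+h_k+\sum_{d(j)<d(k)}J_{kj}y_j$$

with rational coefficients and $c_k\ge0$. Some nodes are *marked*, and one unmarked node $o$ of positive layer is the *output*. We require the following.

1. Marked nodes have $c_k=0$. We have $J_{kj}\le0$ if both $j$ and $k$ are marked, and $J_{kj}\ge0$ otherwise.
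2. Layer $0$ is empty or consists of one unmarked node $0$, the *clock*. It satisfies $G_0=-y_0$, and $J_{k0}=0$ for marked $k$.
3. Every node of positive layer has $c_k\ge1$ or $\ell_k\le-\Lambda$.

The sign rule is what will make the weights nonnegative. It does not prevent a cascade from evaluating polynomials. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$.

**Lemma 3.1.** *Let $0<\delta\le10^{-4}$ and $L\ge1$ be rational, and consider a cascade of speed at most $1/\delta$. Let $P$ be a rational polynomial of degree at most three in unmarked nodes of positive layer, with $\|P\|\le1/\delta$. One can append four layers, ending in an unmarked node $k$, without changing the speed. They have $O(1)$ nodes per monomial and coefficients of magnitude at most $L\delta^{-12}$.*

*Along any $\delta$-trajectory with $\|y\|_\infty\le e^{1/\delta}$, suppose that the arguments of $P$ are bounded by $2$ and $L$-Lipschitz for $t\ge\tau$. Then, for $t\ge\tau+\delta$, we have $|y_k-P(y)|\le\delta$, and $y_k$ is $L\delta^{-8}$-Lipschitz.*

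Consider now $\Phi=\forall b_1\exists b_2\cdots\exists b_m\,\varphi(b)$, where $m$ is even and $\varphi$ is a 3-CNF formula. Deciding the truth of $\Phi$ is PSPACE-complete [11]. Throughout, $s$ is a sufficiently large integer that bounds the numbers of variables and clauses.

**Lemma 3.2.** *Let $\delta=2^{-s^3}$. From $\Phi$ one can construct, in time polynomial in $s$, a cascade with a clock, $O(s^2)$ nodes and layers, speed $3^{8s}$, and coefficients of magnitude $2^{O(s^5)}$, with the following property. Suppose that a $\delta$-trajectory starting at time $0$ satisfies, for a fixed $\varsigma\in\{\pm1\}$,*

$$\|y(t)\|_\infty\le\exp(2^s),\qquad |4^sy_0(t)-\varsigma e^{-t}|\le\delta .$$

*Then, for $t\ge2$, we have $y_o\le-1/2$ if $\Phi$ is true and $y_o\ge1/2$ if $\Phi$ is false. A second cascade with the same number of nodes has these two cases exchanged.*

### 3.2 The instance associated with a cascade

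Fix a cascade and an integer $K\ge100$ bounding its number of nodes, its speed and the magnitudes of its coefficients. Set

$$\epsilon=K^{-8D-6},\qquad \epsilon_k=\epsilon^{d(k)},\qquad Q=\epsilon^{-2D-1}\ge K^{42}.$$

Let $\beta_k=3/4$ for marked nodes and $\beta_k=0$ otherwise. The cascade will appear in the coordinates

$$y_k=(x_k-\beta_k)/\epsilon_k .$$

We define a symmetric weight matrix, the *gadget*, on the nodes and three further vertices $p,q,z$. Unspecified weights are zero. Among the nodes, put

$$C_{kk}=c_k\epsilon_k^{-2},\qquad C_{jk}=\frac{J_{kj}}{1-2\beta_j\beta_k}\cdot\frac{\epsilon_k}{\epsilon_j}\quad\text{for }d(j)<d(k).$$

The denominator is $-1/8$ for two marked nodes and $1$ otherwise. Thus the off-diagonal weights lie in $[0,8K\epsilon]$. Next, with the sum taken over nodes, let

$$r_k=C_{kk}-\ell_k,\qquad \nu_k=\epsilon_kh_k-\sum_{j\ne k}C_{jk}f(\beta_k,\beta_j),$$

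$$C_{kp}=\tfrac13\big((2+\beta_k)r_k+\nu_k\big),\qquad C_{kq}=\tfrac43\big((1-\beta_k)r_k-\nu_k\big).$$

Definition 3.1 gives $r_k\ge\max\{1,C_{kk}/2\}$ and $|\nu_k|\le1/10$. Hence $C_{kp}$ and $C_{kq}$ are positive. All weights so far are at most $Q$. Finally, put

$$C_{zz}=Q^5,\quad C_{zp}=\tfrac23Q^5,\quad C_{zq}=\tfrac43Q^5,\quad C_{zo}=\frac{Q^{-4}}{\epsilon_o},\quad C_{qq}=Q^{28},\quad C_{qp}=\tfrac14Q^{28}.$$

The *pinned field* is the gadget's field $F$ on the vertices other than $p$, with $x_p=1$. The *frozen field* is its field on the nodes, with $x_p=1$, $x_q=-1/2$ and the edge $zo$ deleted.

**Lemma 3.3.** *Let $x$ be an $\epsilon^{D+1}$-trajectory of the frozen field, starting at time $0$, with $\|x\|_\infty\le K$. Then $y$ is a $(1/K)$-trajectory of the cascade at all times with $e^{-\Lambda t/2}\|y(0)\|_\infty\le1$. If there is a clock, then $|\dot y_0+y_0|\le1/K$ from time $0$ on.*

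In the pinned field, the loop at $q$ and the edge $qp$ contribute

$$Q^{28}(1-x_q)(x_q+\tfrac12)^2 \tag{3.1}$$

to $F_q$. The zero at $-1/2$ is double, so the sign of the remaining terms decides whether $x_q$ passes it. The vertex $z$ amplifies the output of the cascade so that the output controls this sign.

**Lemma 3.4.** *Let $x$ be a $Q^{-5}$-trajectory of the pinned field on $[0,\infty)$ with $\|x\|_\infty\le K$. Let $t_{\rm in}$ and $t_{\rm out}\le\infty$ be the first times at which $x_q\ge-\frac12-Q^{-10}$ and $x_q\ge-\frac12+Q^{-10}$, respectively.*

1. *The time $t_{\rm in}$ is finite, and before it no coordinate except $x_q$ moves by more than $1/K$. On $[t_{\rm in},t_{\rm out})$ the nodes follow an $\epsilon^{D+1}$-trajectory of the frozen field.*
2. *If $t_{\rm out}<\infty$, all coordinates eventually remain in $[0.9,1.1]$. If $x_q(0)=1$, then $x_q\ge0.9$ always.*
3. *If $y_o\ge1/2$ on $[t',t_{\rm out})$ for some finite $t'$, then $t_{\rm out}<\infty$.*
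4. *If $x_q(0)<-1/2$, $x_z(0)\in[-0.8,-0.2]$, and $y_o\le-1/2$ on $[t_{\rm in}+K,t_{\rm out})$, then $x_q\le-1/2$ always.*

For $N\le K$ and $H\ge Q^{82}$, define the instance $C(N,H)$ as follows. Take $N$ copies of the gadget that share only $p$, add $Q^{-6}$ to every entry of the matrix, and set $C_{pp}=H$. Its order is $n_0\le2K^2$. The entries other than $C_{pp}$ do not depend on $H$ and sum to at most $8K^4Q^{28}\le Q^{29}/4$.

By *local search* from $x^0$ we mean either the gradient flow $\dot x=F(x)$, or gradient descent $x^+=x+\eta F(x)$ with any constant step

$$0<\eta\le\frac1{\|C\|_1(2+\|x^0\|_\infty)^2}. \tag{3.2}$$

We interpolate the iterates linearly, with time $\eta$ per step.

**Lemma 3.5.** *Let $C=C(N,H)$.*

1. *Let $\|x^0\|_\infty\le K-1$ and $x_p^0\ge1/K$. Let $x$ be a local search or a $Q^{-6}$-trajectory of $F$ from $x^0$. Then $\|x\|_\infty\le K$ always. There is a time $t_0$, equal to $0$ if $x^0_p=1$, before which no coordinate except $x_p$ moves by more than $1/K$. From $t_0$ on, $|x_p-1|\le Q^{-34}$ and each copy follows a $Q^{-5}$-trajectory of the pinned field.*
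2. *Every SOCP of $g_C$ has $|x_p|\ge1/2$ and $\|x\|_\infty\le6$.*

## 4 Hardness results

### 4.1 Existence of spurious solutions

**Theorem 4.1.** *Fix $0<\gamma_1<\gamma_2\le1$. For each class below, there are a constant $c>0$ and a polynomial-time algorithm that maps a 3-CNF formula to a symmetric matrix $A$ in the class, of some order $n$. If the formula is unsatisfiable, $g_A$ has no SSCP. If it is satisfiable, $g_A$ has at least $2^{n^c}$ spurious local minima.*

(a) *The entries of $A$ are positive, $\max A_{ab}/\min A_{ab}\le n^{\gamma_2}$, and*

$$\mathbb D_\alpha(A)\le(1+n^{-\gamma_1})\,\mathbb D_\alpha^{\min}\quad\text{for all }0<\alpha\le n/(n+2).$$

(b) *$A$ is a $0/1$ matrix with unit diagonal and $(1-o(1))n^2$ nonzero entries.*

We first treat general weights. We may assume that each clause uses distinct variables. Make one unmarked node $\dot y_i=y_i-y_i^3$ in layer $1$ for each variable. Let

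$$P(y)=-1+2\sum_{\text{clauses}}\ \prod_{\text{literals}}\frac{1\mp y_i}2,$$

with the minus sign for a positive literal. At a satisfying assignment in $\{\pm1\}^m$ we have $P=-1$. If the formula is unsatisfiable, then $P\ge1$ on all of $[-1,1]^m$, by multilinearity.

Apply Lemma 3.1 with $\delta=s^{-2}$ and $L=1$, and take its last node as the output. The cascade has depth $5$ and speed $1$, and we may take $K=s^{24}$. Thus $Q$ is a fixed power of $s$.

**Lemma 4.1.** *For every $H\ge Q^{82}$, the instance $C(s,H)$ has no SSCP if the formula is unsatisfiable. Otherwise it has at least $2^s-1$ spurious local minima.*

*Proof.* The bound $\|x\|_\infty\le K$ gives $\|y\|_\infty\le(K+1)\epsilon^{-5}\le e^{1/\delta}$, as Lemma 3.1 requires. Also, moving the arguments of $P$ by at most $\delta$ from a point of the cube changes $P$ by at most $12\|P\|\delta\le1/4$.

*Unsatisfiable case.* Let $x$ be a SOCP, with its sign chosen so that $x_p>0$. By the second part of Lemma 3.5, the first part applies to the constant trajectory at $x$. Suppose that $t_{\rm out}=\infty$ in some copy. Lemmas 3.4(1) and 3.3 show that $y$ is a constant $\delta$-trajectory of the cascade. The variable nodes then satisfy $|y_i-y_i^3|\le\delta$, so $|y_i|\le1+\delta$. Lemma 3.1 gives $y_o\ge1/2$, contradicting Lemma 3.4(3). Hence $x$ has positive entries by Lemma 3.4(2), and $x=\mathbf 1$ by (2.3).

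*Satisfiable case.* Fix a nonempty set $S$ of copies. Define $x^0$ to be $1$ at $p$ and on the copies outside $S$. In each copy in $S$, put $x_q^0=-\frac12-Q^{-10}$ and $x^0_z=-\frac12$, and let $y$ be a satisfying assignment on the variable nodes and $0$ on the other nodes.

Consider any $Q^{-6}$-trajectory of $F$ from $x^0$. In a copy in $S$, Lemmas 3.5, 3.4(1) and 3.3 show that $y$ is a $\delta$-trajectory on $[0,t_{\rm out})$. There the variable nodes stay within $\delta$ of their initial values and are $1$-Lipschitz. Thus $y_o\le-1/2$ from time $\delta$ on, and Lemma 3.4(4) gives $x_q\le-1/2$ always. In the other copies $x_q\ge0.9$ always.

Let $\mathcal R$ be the set of all points on such trajectories. Its closure is compact and forward invariant under the gradient flow. A minimizer $\bar x$ of $g_C$ on this closure is therefore a critical point. Take an open ball about $\bar x$ on which $\|F\|_\infty\le Q^{-6}/2$. The ball meets $\mathcal R$, and any segment in it, traversed slowly, is a $Q^{-6}$-trajectory. Hence the ball lies in $\mathcal R$, and $\bar x$ is a local minimum.

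We have $\bar x_p>0$, and $\bar x_q<0$ exactly in the copies in $S$. These minima are therefore spurious and distinct. ∎

*Proof of Theorem 4.1(a).* Choose integers $e_1\ge82$ and $e_2\ge0$ with

$$\gamma_1<\frac{e_1-29}{e_1+e_2}<\frac{e_1+29}{e_1+e_2}<\gamma_2 .$$

Put $H=Q^{e_1}$, $T=Q^{e_2}$ and $C=C(s,H)$. Replace $p$ by a block $V_p$ of size $2HT$, and every other vertex $i$ by a block $V_i$ of size $T$. Then $2HT\le n\le3HT$. Define

$$A_{ab}=\frac{2HT^2\,C_{ij}}{|V_i||V_j|}\qquad(a\in V_i,\ b\in V_j).$$

The quotient is a multiple of $C$, and $\lambda=0$. Every nonzero vector is rigid, and $0$ is not a SOCP. Lemmas 2.2 and 4.1 give the assertions about the landscape, since $n$ is polynomial in $s$.

The entries of $A$ are $1/2$, $C_{ip}$ and $2HC_{ij}$ for $i,j\ne p$. The smallest is $1/2$, and the ratio of the largest to the smallest is at most $HQ^{29}\le n^{\gamma_2}$. Moreover, $\|A\|_1/\min A_{ab}\le n^2(1+Q^{29}/H)$. Lemma 2.1 yields

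$$\frac{\mathbb D_\alpha(A)}{\mathbb D_\alpha^{\min}}\le\frac n{n-1}\Big(1+\frac{Q^{29}}H\Big)\le1+n^{-\gamma_1}.\qquad∎$$

*Proof of Theorem 4.1(b).* The numbers $\delta,\epsilon,Q$ are fixed integer powers of $s$, and all other denominators in the construction divide an absolute constant. Hence the entries of $C(s,H)$ other than $C_{pp}$ have a common denominator $\Delta$ of polynomial size. Let $E_{ij}=\Delta C_{ij}$ be the resulting positive integers. Let $M$ be the least power of two with $M\ge\Delta Q^{82}$, and put $T=M^{11}$. Note that $n_0\le M$ and $E_{ij}\le M$.

*Step I: the graph.* For $i\ne p$, let $V_i$ be a copy of $\mathbb F_M^5\times\mathbb F_M^5\times\mathbb F_M$. Choose sets $S_{ij}=S_{ji}\subset\mathbb F_M$ of size $E_{ij}$ that contain $0$. Join $a\in V_i$ to $b\in V_j$ if $a+b=(u,v,w)$ satisfies $w+u\cdot v\in S_{ij}$. This block of $A$ is regular of degree $E_{ij}T/M$, and every vertex has a loop.

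With $\psi$ a nontrivial additive character, the eigenvalues of the block on vectors of mean zero are

$$\sum_{\tau\in S_{ij}}\sum_{u,v}\psi\big(\xi_1\cdot u+\xi_2\cdot v+\xi_3(\tau+u\cdot v)\big),\qquad \xi\ne0 .$$

The sum vanishes if $\xi_3=0$. Otherwise only one $u$ survives the summation over $v$, so its modulus is at most $M^6$.

Let $V_p$ be a complete graph with loops on $T^2/M$ vertices. Identify it with $\mathbb Z_T\times[T/M]$, number each $V_i$ by $\mathbb Z_T$, and join $(a,\cdot)$ to $a+1,\dots,a+E_{ip}\in V_i$. This bipartite graph has degrees $E_{ip}$ and $E_{ip}T/M$, so its norm is at most $M^6$.

The partition is equitable with $\lambda\le n_0M^6\le M^7$. Its quotient is a multiple of $C(s,H)$ with $H=T^2/(M\Delta)\ge Q^{82}$. The clique $V_p$ contains a $1-o(1)$ fraction of the vertices.

*Step II: every SOCP $x$ of $g_A$ is rigid.* A vertex $b\notin V_p$ has degree at most $MT$, so $x_b^2\le T$ by (2.2). A vertex of $V_p$ has at most $M^2$ neighbors outside $V_p$. Let $\mu_1$ and $\mu_2$ be the averages of $x_a$ and $x_a^2$ over $V_p$. Stationarity, and nonnegative curvature along the indicator of $V_p$, give

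$$x_a\big(\mu_2+O(M^{-8})\big)=\mu_1+O(M^{-8})\quad(a\in V_p),\qquad \mu_2+2\mu_1^2\ge1-M^{-8}.$$

Since $\mu_1^2\le\mu_2$, we get $\mu_2\ge1/4$. Thus $\mu=\mu_1/\mu_2$ satisfies $|\mu|\le2$, and $x_a=\mu+O(M^{-8})$ on $V_p$. Substituting into $\mu_1=\mu\mu_2$ gives $\mu-\mu^3=O(M^{-8})$, while $\mu^2\ge1/5$. Hence $x_a^2\in[1/2,2]$ on $V_p$.

Every vertex has at least $M^{10}$ neighbors in $V_p$, so all entries of $Ax^2$ are at least $M^{10}/2$. For $b\notin V_p$, stationarity and the Cauchy–Schwarz inequality give

$$x_b^2=\frac{(Ax)_b^2}{(Ax^2)_b^2}\le\frac{MT}{(Ax^2)_b}\le2M^2 .$$

As $M^{10}/2>M^7(1+4M^2)$, the point $x$ is rigid.

*Step III: conclusion.* By Lemma 3.5(2), the lift of any local minimum of the quotient has $\|x\|_\infty\le6$ and $\min_a(Ax^2)_a\ge M^{10}/4$. It is therefore rigid. Lemmas 2.2 and 4.1 finish the proof. ∎

A recovery guarantee can be viewed as a certificate that an instance has no spurious local minimum. Theorem 4.1 turns such a certificate into a certificate of unsatisfiability.

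**Corollary 4.1.** *Unless $\mathrm{NP}=\mathrm{coNP}$, every sound system of polynomial-size, polynomial-time checkable certificates for the absence of spurious local minima fails to certify some instances without SSCPs, in each of the classes (a) and (b).*

### 4.2 Success probability of local search

Spurious minima may attract few initial points, so a metric could aim to predict only the success probability. Fix $\sigma>0$ and a local search: gradient flow, or gradient descent with any measurable choice of constant step satisfying (3.2). Let $\pi(C)$ be the probability that it converges to $\pm\mathbf 1$ from $x^0\sim\mathcal N(0,\sigma^2I_n)$.

**Theorem 4.2.** *A polynomial-time algorithm maps a quantified formula $\Phi$ to two symmetric matrices $C,C'$ of the same order $n=O(s^4)$, with positive rational entries written in binary. If $\Phi$ is true, then*

$$\pi(C)\le2^{-s}\qquad\text{and}\qquad\pi(C')\ge1-2^{-s}.$$

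*If $\Phi$ is false, the same holds with $C$ and $C'$ exchanged.*

*Proof.* Take the first cascade of Lemma 3.2, a bound $K=2^{O(s^5)}$ with $K\ge4^s/\delta$, and $C=C(s^2,Q^{82})$. Since $\log Q=O(s^9)$, the construction takes polynomial time. The second cascade gives $C'$, and its analysis is identical.

Outside an event of probability $O(s^24^{-s})\le2^{-s-1}$, we have $\|x^0\|_\infty\le K-1$, $|x_p^0|\ge1/K$, and all clock coordinates have magnitude at least $4^{1-s}$. Assume these bounds. By the symmetry $x\mapsto-x$, assume also that $x_p^0>0$. Apply Lemma 3.5, and then apply Lemma 3.4 to each copy from time $t_0$.

At time $t_{\rm in}$ the clock satisfies $3\cdot4^{-s}\le|y_0|\le K$. Therefore

$$t_1:=t_{\rm in}+\log\big(4^s|y_0(t_{\rm in})|\big)\in[t_{\rm in}+1,\ t_{\rm in}+K-2].$$

At all times, $\|y\|_\infty\le(K+1)\epsilon^{-D}\le\exp(2^s)\le e^{\Lambda/2}$. By Lemma 3.3, the hypotheses of Lemma 3.2 hold on $[t_1,t_{\rm out})$, with $t_1$ as the time origin.

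If $\Phi$ is false, parts 3 and 2 of Lemma 3.4 show that $x$ eventually remains in $[0.9,1.1]^n$. On this box the Hessian of $g_C/4$ has norm at most $3\|C\|_1$. The usual descent inequality then shows that every limit point of the local search is critical. By (2.3), $x$ converges to $\mathbf 1$.

If $\Phi$ is true, consider the event that a given copy has $x_q^0\le-1$ and $x_z^0\in[-3/4,-1/4]$. These $s^2$ events are independent and have a positive probability depending only on $\sigma$. One of them occurs except with probability at most $2^{-s-1}$. In that copy, Lemma 3.4(4) keeps $x_q\le-1/2$, while $x_p$ stays near $1$. The local search therefore fails. ∎

The following is a weak form of the ordering property requested in [14]. Call a metric $\mathbb M$ *faithful* if $\mathbb M(C')<\mathbb M(C)$ whenever $C$ and $C'$ have the same order, $\pi(C')\ge0.99$ and $\pi(C)\le0.01$. For the matrices of Theorem 4.2, this inequality holds exactly when $\Phi$ is true.

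**Corollary 4.2.** *For every faithful metric, comparing its values on two rational weight matrices is PSPACE-hard.*

This also excludes many metrics that are themselves NP-hard to evaluate. For example, membership in $\mathcal D$ is an efficiently testable property of the zero pattern (see Appendix A.1). For rational $\alpha$, the number $1/\mathbb D_\alpha$ is therefore a minimum of linear programs of polynomial size, indexed by zero and sign patterns, and can be computed with an NP oracle. No metric of this form is faithful unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

## 5 Conclusions

For noiseless symmetric rank-one completion, the gap between the sufficient and the necessary conditions of [14] cannot be closed by a polynomial-time test unless $\mathrm P=\mathrm{NP}$. This is true for $0/1$ weights, and separately for weighted instances whose metric is nearly minimal. Predicting the success of randomly initialized gradient descent is PSPACE-hard when the weights may be exponentially spread. We have not proved that this last result persists for polynomially bounded weights or for vanishing initialization variance.

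## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

We follow the counting arguments of [14]. In any normalized instance, some row $i$ has off-diagonal sum at most $1/n$. Moving the off-diagonal weight of row and column $i$ to the diagonal costs at most $4/n$ in the $\ell_1$-norm. After an arbitrarily small change making all entries of $u^*$ nonzero, flipping the sign of $u_i^*$ gives a second solution. Hence $\mathbb D_\alpha^{\min}\ge n/(4\alpha)$.

For the upper bound, let $(\tilde C,\tilde u)\in\mathcal D$, and let $S$ be the support of $\tilde u$, with $|S|=k$. By [14, Section 2.1], an instance lies in $\mathcal D$ exactly when the graph of $\tilde C$ induced on $S$ is disconnected or bipartite, or some vertex outside $S$ has neither a loop nor a neighbor in $S$. In each case $\tilde C$ has at least $2(k-1)$ zero entries.

Put $c=\min C_{ij}/\|C\|_1\le n^{-2}$. Since $1-\alpha\ge2\alpha/n$, the distance to $(\tilde C,\tilde u)$ is at least

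$$4\alpha(k-1)c+2(1-\alpha)\frac{n-k}n\ge4\alpha(n-1)c.\qquad∎$$

### A.2 Proof of Lemma 2.2

Let $v=x-\Pi x$, which is orthogonal to all block-constant vectors. Then

$$\tfrac14\langle\nabla g_A(x),v\rangle=\sum_a(\Pi Ax^2)_av_a^2+\sum_av_ax_a\big(A(I-\Pi)x^2\big)_a-v^TAv .$$

We have $\|(I-\Pi)x^2\|_2\le\|x^2-(\Pi x)^2\|_2\le2\|x\|_\infty\|v\|_2$. The right side is therefore at least

$$\Big(\min_a(Ax^2)_a-\lambda(1+2\|x\|_\infty^2)\Big)\|v\|_2^2 .$$

A rigid critical point thus has $v=0$, and restricting a SOCP to a subspace containing it gives a SOCP.

Rigidity is an open condition. Near a rigid block-constant point, the same inequality shows that $g_A$ is nondecreasing along the segment from $\Pi x$ to $x$. Hence $g_A(x)\ge g_A(\Pi x)$ there, which proves the second assertion. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3.1

We start with a tracking estimate. Suppose that $\dot y=\lambda(a-y-\kappa y^3)+e$, with $\kappa\ge0$ and $|e|\le1$. Let $\phi$ be $L'$-Lipschitz with $|a-\phi-\kappa\phi^3|\le\varepsilon$ for $t\ge\tau$. Since cubing is monotone, differentiating $|y-\phi|$ gives

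$$|y-\phi|\le\varepsilon+\frac{L'+1}\lambda+|y(\tau)-\phi(\tau)|\,e^{-\lambda(t-\tau)}. \tag{B.1}$$

The identity

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3-(-a+b+c)^3$$

lets us write $P=\sum_iw_iR_i^3$, with $w_i\ge0$ and $\sum_iw_i=\|P\|/6$. Each $R_i$ is a sum of three terms of the form $\pm y_j$ or $\pm1$, so $|R_i|\le6$.

Put $\lambda=L\delta^{-8}$ and $\kappa=\delta^3$. For every argument $y_j$, append two marked nodes,

$$\dot m_j=\lambda(y_j-m_j),\qquad \dot{\bar m}_j=\lambda(-m_j-\bar m_j).$$

Let $[R]$ be the form $R$ with every term $-y_j$ replaced by $\bar m_j$. Append the unmarked nodes

$$\dot v_i=\lambda\big([-R_i]-v_i-\kappa v_i^3\big),\qquad \dot y_k=\lambda\Big(\kappa^{-1}\sum_iw_i([R_i]+v_i)-y_k\Big).$$

The sign rule, the speed and the size bounds are as required.

Let $\Psi$ be the inverse of $v\mapsto v+\kappa v^3$. It is odd and $1$-Lipschitz. Apply (B.1) to the four layers in turn, allowing time $\delta/4$ for each, with targets $y_j$, $-y_j$, $-\Psi(R_i)$ and $P$. These targets are bounded by $8/\delta$ and are $(12L/\delta)$-Lipschitz. After the allotted time, the last two terms of (B.1) sum to at most

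$$13\delta^7+2\exp(1/\delta-\delta^{-7}/4)\le\delta^6 .$$

The errors in the first three layers are thus at most $\delta^6$, $2\delta^6$ and $7\delta^6$. It follows that $[R_i]+v_i$ is within $13\delta^6$ of $R_i-\Psi(R_i)=\kappa\Psi(R_i)^3$. Also $|R_i-\Psi(R_i)|\le216\kappa$, so $|R_i^3-\Psi(R_i)^3|\le23328\kappa$.

The input of the last node is therefore within $(13+23328)\delta^3/(6\delta)\le\delta/2$ of $P$. Hence $|y_k-P|\le\delta$ and $|\dot y_k|\le2\lambda\delta+\delta\le\lambda$. ∎

### B.2 Proof of Lemma 3.2

*Step I: quantifiers as averages.* Let $\varphi_m=\varphi$ and $\varphi_{k-1}=\forall b_k\,\neg\varphi_k$. Since $m$ is even, $\varphi_0=\Phi$.

Let $S$ be the $s$-fold iterate of $v\mapsto(3v-v^3)/2$. It preserves $[-1,1]$. By quadratic convergence, $|S(v)-\operatorname{sign}v|\le2^{-s}$ for $1/100\le|v|\le1$. Define polynomials $U_k:[-1,1]^k\to[0,1]$ by

$$U_m=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}\frac{1\mp S(v_i)}2\Big),$$

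$$\bar U_k=\frac1{2\pi}\int_0^{2\pi}U_k(v_1,\dots,v_{k-1},\cos\vartheta)\,d\vartheta,\qquad U_{k-1}=(1-\bar U_k)^{27}.$$

Their Lipschitz constants in the maximum norm are at most $3s(3/2)^s27^m\le64^s$.

We claim that if all $|v_i|\ge1/100$, then $U_k\ge1/2$ when $\varphi_k(\operatorname{sign}v)$ is true, and $U_k\le1/200$ when it is false. This is immediate for $k=m$. For the induction step, note that $|\cos\vartheta|<1/100$ on less than one percent of the circle. If both values of $b_k$ make $\varphi_k$ false, then $\bar U_k\le0.015$, and $U_{k-1}\ge1-27\cdot0.015>1/2$. Otherwise $\bar U_k\ge1/5$, and $U_{k-1}\le(4/5)^{27}<1/200$. In particular, the constant $U_0$ decides $\Phi$.

*Step II: averages over time.* Write $\varsigma e^{-t}=\cos\theta(t)$ with $\theta\in[0,\pi]$. Let $B=3^{8s}$ and $v_k(t)=\cos(B^{2k}\theta(t))$ for $0\le k\le m$. Then $v_k$ is obtained from $v_{k-1}$ by $16s$ applications of $v\mapsto4v^3-3v$. With $\omega_k=B^{2k-1}$, define signals with values in $[0,1]$ by

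$$u_m=U_m(v_1,\dots,v_m),\qquad \dot\phi_k=\omega_k(u_k-\phi_k),\quad \phi_k(0)=0,\qquad u_{k-1}=(1-\phi_k)^{27}.$$

On $[1/2,5]$, the quantities $|\dot\theta|$, $1/|\dot\theta|$ and $|\ddot\theta|$ are bounded by absolute constants. Define

$$\chi_k(t)=\frac1{B^{2k}\dot\theta(t)}\int_0^{B^{2k}\theta(t)}\big(U_k(v_1(t),\dots,v_{k-1}(t),\cos\vartheta)-\bar U_k\big)\,d\vartheta .$$

Full periods contribute nothing to the integral, and $v_1,\dots,v_{k-1}$ have derivatives $O(B^{2k-2})$. Therefore

$$\chi_k=O(B^{-2k}),\qquad \dot\chi_k=U_k-\bar U_k+O(64^s/B^2),\qquad \tfrac d{dt}\bar U_k=O(64^sB^{2k-2}).$$

It follows that $\rho=\phi_k-\bar U_k-\omega_k\chi_k$ satisfies

$$\dot\rho=\omega_k\big(-\rho+u_k-U_k+O(64^s/B)\big).$$

Let $\mathcal E_k$ be the maximum of $|u_k-U_k|$ on $[1-k/(2m),5]$. Then $\mathcal E_m=0$. Since $e^{-B/(2m)}\le1/B$, the last equation gives $\mathcal E_{k-1}\le27\mathcal E_k+O(64^s/B)$. Hence $\mathcal E_0=O((27\cdot64/3^8)^s)\le1/100$.

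Put $w=v_0^2(1/4-u_0)$. Then $|w|\le e^{-2t}$ for all $t\ge0$. On $[1,5]$, we have $w\ge e^{-2t}/5$ if $\Phi$ is false and $w\le-e^{-2t}/5$ if $\Phi$ is true.

*Step III: the cascade.* The signal $w$ is obtained from $v_0$ in $O(s^2)$ operations. Each is one of the linear filters defining $\phi_k$, or a polynomial of degree at most three from a fixed finite list. All intermediate signals lie in $[-1,1]$ for all $t\ge0$.

As operation $0$, represent $v_0$ by the unmarked node $\dot y=\delta^{-2}(4^sy_0-y)$. Represent each filter by an unmarked node with the same equation. If operation $i$ is a polynomial, represent it by Lemma 3.1 with $L=\delta^{-8i}$.

By induction, for an absolute constant $a$ and all $t\ge(i+1)2^{-s}$, the node for operation $i$ is within $a^{i+1}\delta$ of its signal and is $\delta^{-8(i+1)}$-Lipschitz. For $i=0$ this follows from (B.1), and for a polynomial from Lemma 3.1. A filter adds at most $2\delta$ to the error of its input, because $(\exp(2^s)+1)\exp(-B2^{-s})\le\delta$. Its derivative is at most $4B^{2m}+1\le1/\delta$.

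The final node $\hat w$ thus satisfies $|\hat w-w|\le10^{-4}$ for $t\ge1$. Append the output node

$$\dot y_o=B(y_o-y_o^3+1000\hat w).$$

Suppose that $\Phi$ is false. Then $1000\hat w\ge3$ on $[1,2]$, and $1000\hat w\ge-1/4$ for all $t\ge2$. On $[1,2]$ we get $\dot y_o\ge B(1-y_o)$ whenever $y_o\le1$, so $y_o(2)\ge1/2$. Afterwards the velocity at $y_o=1/2$ is at least $B/8-\delta>0$, so $y_o\ge1/2$ persists. The true case is symmetric.

The size and speed bounds are immediate from the construction. Replacing $w$ by $-w$ gives the second cascade. ∎

### B.3 Proof of Lemma 3.3

Put $\xi_k=x_k-\beta_k$. The definitions give

$$C_{kp}f(x_k,1)+C_{kq}f(x_k,-\tfrac12)=\nu_k-r_k\xi_k,$$

$$f(x_k,x_j)-f(\beta_k,\beta_j)=(1-2\beta_j\beta_k-\beta_k\xi_j)\xi_j-x_j^2\xi_k .$$

Loops occur only where $\beta_k=0$, and they contribute $C_{kk}(\xi_k-\xi_k^3)$. Dividing by $\epsilon_k$, we obtain $\dot y_k=G_k(y)+e_k'+e_k''$, where

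$$e_k'=-\beta_k\sum_{d(j)<d(k)}\frac{J_{kj}}{1-2\beta_j\beta_k}\,\xi_jy_j .$$

The term $e''_k$ has three parts. The nodes in later layers contribute at most $8K^3\epsilon^2\|y\|_\infty$. The sum $-y_k\sum_{j\ne k}C_{jk}x_j^2$ has magnitude at most $8K^4\epsilon\|y\|_\infty$. The trajectory error is at most $\epsilon$. Since marked nodes receive no input from the clock,

$$|e_k'|\le8K^2\min\Big\{\sum_{d(j)<d(k)}|y_j|,\ \epsilon\|y\|_\infty^2\Big\},\qquad |e_k''|\le9K^4\epsilon(1+\|y\|_\infty). \tag{B.2}$$

For the clock, $\nu_0=0$ and $|f|\le2K^3$ give directly $|\dot y_0+y_0|\le16K^5\epsilon+\epsilon\le1/K$.

For every other node, Definition 3.1 implies $-c_k|y_k|^3+\ell_k|y_k|\le-\Lambda|y_k|+K^2$. Hence

$$\tfrac d{dt}|y_k|\le-\Lambda|y_k|+2K^2+9K^2\sum_{d(j)<d(k)}|y_j|+9K^4\epsilon(1+\|y\|_\infty).$$

Let $W=\max_{d(k)\ge1}K^{-4d(k)}|y_k|$. The clock is bounded by $K$, so almost everywhere

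$$\dot W\le-\Lambda W+2K^{-2}+\tfrac9K(W+K)+9\epsilon(1+K+K^{4D}W)\le-\tfrac\Lambda2W+10 .$$

Thus $W(t)\le e^{-\Lambda t/2}\|y(0)\|_\infty+20$. At the times in the statement, $\|y\|_\infty\le K^{4D+1}$, and (B.2) bounds the total error by $K^{8D+5}\epsilon=1/K$. ∎

### B.4 Proof of Lemma 3.4

Every coordinate except $x_q$ has speed at most $Q^6$, and $\dot x_q$ differs from (3.1) by at most $Q^6$. Therefore, whenever $x_q$ is at distance at least $Q^{-10}$ from both $-1/2$ and $1$, it moves toward $1$ at speed at least $Q^7$.

*Part 1.* It follows that $t_{\rm in}\le KQ^{-7}$, so the other coordinates move by at most $K/Q\le1/K$. It also follows that $|x_q+\frac12|\le Q^{-10}$ on $[t_{\rm in},t_{\rm out})$. There the velocity of each node differs from the frozen field by at most $3KQ^{-9}+2K^3Q^{-3}+Q^{-5}\le\epsilon^{D+1}$.

*Part 2.* After $t_{\rm out}$, the coordinate $x_q$ enters the interval $|x_q-1|\le Q^{-10}$, which it cannot leave. From then on, if $k$ is a node or $k=z$,

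$$\dot x_k=(1-x_k)\big(C_{kk}x_k(1+x_k)+C_{kp}+C_{kq}\big)+e,\qquad|e|\le1/100 .$$

With $r_z=Q^5$, the second factor is at least $r_k-C_{kk}/4\ge1/2$. This proves both assertions.

For the remaining parts, put $w=Q^3x_z$. On $[t_{\rm in},t_{\rm out})$,

$$Q\dot w=-w^3+y_o(1-x_ox_z)+e,\qquad|e|\le1/10. \tag{B.3}$$

The nodes and the trajectory error together contribute at most $2K^4Q+1\le Q^2/10$ in magnitude to $\dot x_q$.

*Part 3.* Suppose that $t_{\rm out}=\infty$. If $y_o\ge1/2$ and $w\le1/2$, then $1-x_ox_z\ge0.9$, and (B.3) gives $Q\dot w\ge1/5$. So eventually $w\ge1/2$. The edge $zq$ then contributes at least $\frac23Q^2$ to $\dot x_q$, and (3.1) is nonnegative. Thus $\dot x_q\ge1$ from some time on, a contradiction.

*Part 4.* By Part 1, $x_z\in[-0.9,-0.1]$ up to time $t_{\rm in}$. While $|w|\le1$, equation (B.3) gives $|\dot w|\le2K\epsilon^{-D}/Q\le1/(2K)$. Hence $w$ cannot exceed $-1/2$ before time $t_{\rm in}+K$. Afterwards $y_o\le-1/2$, and (B.3) gives $\dot w<0$ at $w=-1/2$. It also gives $\dot w>0$ at $x_z=-1$.

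Thus $x_z\in[-1,-Q^{-3}/2]$ on $[0,t_{\rm out})$. At $x_q=-1/2$, the term (3.1) vanishes, and the edge $zq$ contributes $\frac43Q^5x_z(1+x_z/2)\le-Q^2/3$. So $x_q$ cannot cross $-1/2$ before $t_{\rm out}$. This forces $t_{\rm out}=\infty$ and proves the claim. ∎

### B.5 Proof of Lemma 3.5

Both in the gadget and in $C(N,H)$, each $i\ne p$ satisfies $C_{ip}\ge1/2$ and $\sum_{j\ne i,p}C_{ij}\le4C_{ip}$. Using $af(a,b)\le1/4$, we obtain

$$x_iF_i(x)\le-6C_{ip}+C_{ip}\le-2\qquad\text{if }|x_p|\ge\tfrac12\text{ and }|x_i|\ge6. \tag{B.4}$$

*Part 1.* We argue up to the first time at which $\|x\|_\infty=K$. Until then, the coordinates other than $x_p$ have speed at most $Q^{29}$, and $F_p$ differs from $Hx_p(1-x_p^2)$ by at most $Q^{29}$. If $x_p\ge1/K$ and $|x_p-1|\ge Q^{-34}/2$, then $x_p$ moves toward $1$ at speed at least $Q^{40}$.

For gradient descent, (3.2) gives $\eta Hx_p(1+x_p)\le1$ whenever $0<x_p\le1+\|x^0\|_\infty$. So the main term of a step moves $x_p$ toward $1$ without passing it. The remaining terms move it by at most $\eta Q^{29}\le Q^{-53}$.

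In all cases $x_p$ enters the interval $|x_p-1|\le Q^{-34}$ by a time $t_0\le2KQ^{-40}$ and stays there. For gradient descent we take $t_0$ to be a multiple of $\eta$. Before $t_0$, the other coordinates move by at most $Q^{29}t_0\le1/K$.

After $t_0$, we compare the velocity of a coordinate $i\ne p$ with the pinned field. Replacing $x_p$ by $1$ costs at most $6KQ^{-6}$, and removing the added weights costs at most $4K^5Q^{-6}$. The trajectory error is at most $Q^{-6}$. The discretization error is at most $Q^{-24}$, because the pinned field is $Q^{29}$-Lipschitz on the box and its arguments move by at most $Q^{-53}$ per step. The total is at most $Q^{-5}$. By (B.4), no coordinate can then reach magnitude $K$, so these conclusions hold for all time.

*Part 2.* By (2.2) and $C_{ii}\ge Q^{-6}$, every critical point has $x_i^2\le Q^{18}$ for $i\ne p$. The same inequality gives $|x_p|\le2$. At a SOCP, the diagonal Hessian entry at $p$ in (2.1) yields

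$$0\le H(3x_p^2-1)+\sum_{i\ne p}C_{ip}x_i^2\le H(3x_p^2-1)+Q^{47}.$$

Hence $|x_p|\ge1/2$, and (B.4) gives $|x_i|<6$ for all $i\ne p$. ∎
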